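# An Entropy Threshold for Alternating Minimization in Rank-One Kernel Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alternating minimization for kernel tensor regression as the number of modes $K$ grows. The inputs are independent, and the true function is a product of $K$ copies of a positive, nonconstant, unit-norm function $g$. Under smoothness conditions that cover finite input sets and examples with Gaussian and Sobolev kernels, the method has a sharp threshold at sample size $n=e^{\alpha^*K}$, where $\alpha^*=\mathrm E[g^2\log g^2]$. Above the threshold, one sweep from any warm start makes the error exponentially small. At smaller exponential sample sizes, if the noise is exponentially smaller than the largest responses, there are data-dependent warm starts from which no update order makes progress for $K^{1+c}$ sweeps. For $n=K^p$ with $p>1$, the delay is $\exp(c\sqrt{K\log K})$ sweeps. For finite input sets and noiseless data, we prove local upper bounds with matching exponents. In infinite dimensions, the lower bounds concern a fixed norm constraint; we extend them to the renormalized algorithm only for exponential $n$, sufficiently smooth kernels and polynomially small initial error.

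## 1 Introduction

Low-rank tensor models describe a function of many variables through functions of one variable. They are commonly fitted by the alternating minimization procedure (AMP), which solves a least squares problem for one factor at a time. A main attraction of these models is that the number of unknown functions is only linear in the number of modes $K$.

Suzuki et al. [15] analyzed AMP for factors in a reproducing kernel Hilbert space (RKHS). For independent inputs, incoherent components and a good initial point, they bounded the squared error after $t$ sweeps by

$$O\big(dKn^{-1/(1+s)}\log(dK)+dK(3/4)^t\big),\tag{1}$$

where $d$ is the rank and $s$ measures the complexity of the RKHS. The contraction factor in (1) does not depend on $K$. However, the bound requires $n$ to be large compared with $d$ and $K$, and the detailed conditions contain constants exponential in $K$. It is natural to ask whether a better analysis would give fast convergence with polynomially many samples.

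In this paper, we show that it would not, even for rank one, and we identify the exponential sample size that is needed. For a positive factor $g$ on a finite input set and noiseless data, the results are as follows. The constants $a\in(0,1)$ and $\sigma>0$ are defined in Section 4.

| Sample size | Behavior of AMP near the truth |
|---|---|
| $e^{\alpha K}$, $\alpha>\alpha^*$ | One sweep gives error $e^{-cK}$ |
| $e^{\alpha K}$, $0<\alpha<\alpha^*$ | Halving the error takes $K^{1/a+o(1)}$ sweeps |
| $K^p$, $p>1$ | Halving the error takes $\exp\{(\sqrt p-\sqrt{p-1}+o(1))\sigma\sqrt{2K\log K}\}$ sweeps |

The last two rows refer to the worst start in a small neighborhood of the truth and the best update order. They are unconditional. The obstacle is algorithmic, since in this setting one linear system recovers the true function from the same data.

The cause is that the squared loss weights the relative error at $x_i$ by $f^*(x_i)^2$. Below the threshold, a few samples carry most of this weight. These samples are numerous enough to hold any single factor in place, but too few to determine all $K$ factors.

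## 2 Problem setting: rank-one model with many modes

Fix a distribution $P_0$ on a set $\mathcal X_0$, a separable RKHS $\mathcal H$ on $\mathcal X_0$ with kernel $\mathrm k$, and $g\in\mathcal H$. We observe

$$y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\prod_{k=1}^Kg(x^{(k)}),\qquad i=1,\dots,n,$$

where the $x_i$ are i.i.d. from $P_0^{\otimes K}$. This is the model of [15] with $d=1$, for which incoherence is automatic.

All limits are taken as $K\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ are independent of $K$ and may change from line to line.

## 3 Alternating constrained least squares algorithm

An *update* of $F=\prod_kf_k(x^{(k)})$ selects a mode $k$ and replaces $f_k$ by any minimizer of

$$\sum_{i=1}^n\Big(y_i-u(x_i^{(k)})\prod_{l\ne k}f_l(x_i^{(l)})\Big)^2\quad\text{subject to}\quad\|u\|_{\mathcal H}\le\varrho .\tag{2}$$

Fix $R\ge\|g\|_{\mathcal H}$, and let $\|f_l\|_n^2=n^{-1}\sum_if_l(x_i^{(l)})^2$. We consider two choices of radius.

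- *Plain AMP* uses $\varrho=2R$.
- *Normalized AMP* uses $\varrho=2R/\prod_{l\ne k}\|f_l\|_n$. After rescaling the other factors to unit empirical norm, this is exactly the constrained algorithm analyzed in [15].

We write $F^t=\prod_kf_k^t$ for the function after $t$ updates, and count $K$ updates as one *sweep*. The *cyclic* order is $1,\dots,K$. The *greedy* order selects the update with the smallest training loss. Our lower bounds allow any adaptive order.

**Definition 1** (Warm start). The initial point is *warm* if $\|F^0-f^*\|_{L_2}\le1/4$ and, for all $k$, $\|f_k^0\|_{\mathcal H}\le2R$ and $\|f_k^0-g\|_{L_2}\le K^{-1/4}$.

## 4 Assumptions for the convergence analysis

**Assumption 1** (Boundedness). We have $\sup_x\mathrm k(x,x)\le1$, $\|g\|_{L_2}=1$ and $\inf g>0$, and $g$ is not almost surely constant. The noise is i.i.d., centered, independent of the inputs, and bounded by $L$.

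**Assumption 2** (Infinity norm, as in [15]). For some $0<s_2<1$,
$$\|u\|_\infty\le C\|u\|_{L_2}^{1-s_2}\|u\|_{\mathcal H}^{s_2}\qquad(u\in\mathcal H).$$

**Assumption 3** (Powers). For small $|\theta|$ we have $g^{1+\theta}\in\mathcal H$, and $g^{1+\theta}\to g$ in $\mathcal H$ as $\theta\to0$.

**Examples.** The following satisfy Assumptions 2 and 3, as well as the complexity assumption of [15].

1. $\mathcal X_0$ is finite, $P_0$ has full support, and the kernel is strictly positive definite. Every positive $g$ is allowed. This is rank-one tensor completion.
2. $P_0$ is uniform on $[0,1]$ and $\mathcal H$ is the Sobolev space of integer order $\beta\ge2$. Here $s_2=1/(2\beta)$. Every positive $g\in\mathcal H$ is allowed, because $\log g\in\mathcal H$ and $\mathcal H$ is a Banach algebra.
3. $P_0$ is uniform on $[-1,1]$, $\mathrm k(x,x')=e^{-(x-x')^2/2}$, and $g(x)\propto e^{-x^2/2}$. Every $s_2>0$ is allowed, because $\mathcal H$ embeds in all Sobolev spaces. Assumption 3 follows from the Fourier formula for the norm.

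Next, define

$$\Lambda(v)=\log\int g^{2v}\,\mathrm dP_0,\qquad I(v)=v\Lambda'(v)-\Lambda(v),\qquad\sigma^2=\Lambda''(0).$$

The function $\Lambda$ is strictly convex and vanishes at $0$ and $1$. Hence $I$ increases on $[0,1]$ from $0$ to

$$\alpha^*=\Lambda'(1)=\int g^2\log g^2\,\mathrm dP_0 .$$

**Assumption 4** (Sample size below the threshold). One of the following holds.

- **(E)** $K^{-1}\log n\to\alpha\in(0,\alpha^*)$. We then define $a\in(0,1)$ by $I(a)=\alpha$.
- **(P)** $n=K^{p+o(1)}$ with $p>1$. We then set $a=0$.

Moreover, $L\le e^{\ell K}$ for a fixed $\ell<\Lambda'(a)/2$.

The largest value of $f^*(x_i)$ is $e^{K\Lambda'(a)/2+o(K)}$, so the last condition says that the largest responses are informative. It always allows $L=0$. It allows any constant noise level when $\Lambda'(a)>0$, in particular when $\alpha$ is close to $\alpha^*$.

## 5 The threshold for convergence of alternating minimization

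Above the threshold, a single sweep suffices.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $L$ is fixed, and $\liminf K^{-1}\log n>\alpha^*$. Then w.h.p., from every warm start, one cyclic sweep of either version of AMP gives $\|F^K-f^*\|_{L_2}\le e^{-cK}$.*

Our main result says that, below the threshold, the iterates can remain almost motionless for a long time.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Let $\delta\le1/5$ satisfy $\delta=K^{-b+o(1)}$ for some $b\ge0$, and suppose that $\zeta:=2(1+b)s_2<1$.*

*(i) W.h.p. there is a warm start, depending on the inputs, with $\|F^0-f^*\|_{L_2}=(1+o(1))\delta$, from which every run of plain AMP satisfies*

$$\max_{t\le KT}\|F^t-F^0\|_{L_2}=o(\delta),$$

*where*

$$T=\begin{cases}K^{\zeta+(1-\zeta)/a+o(1)}&\text{in case (E)},\\[2pt]\exp\big\{(\sqrt{p-\zeta}-\sqrt{p-1}+o(1))\,\sigma\sqrt{2K\log K}\big\}&\text{in case (P)}.\end{cases}$$

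*(ii) In case (E), a nonrandom warm start has the same properties with $T=K^{1+\zeta-\zeta/a+o(1)}$, provided that $1+\zeta-\zeta/a>0$.*

*(iii) These statements also hold for normalized AMP if $\dim\mathcal H<\infty$, or in case (E) if $b\ge4/a$.*

*(iv) If $\dim\mathcal H<\infty$, one may put $\zeta=0$ throughout. If also $L=0$, the conclusions hold simultaneously for all $\delta\in(0,1/5]$.*

The choice $b=0$ permits a constant initial error. Larger $b$ places the start in any prescribed neighborhood of radius $1/\mathrm{poly}(K)$, including the one required by the detailed theorem of [15]. Thus, in Examples 1 and 3, the bound (1) cannot hold in case (E) with an implied constant polynomial in $K$. This does not contradict [15] for fixed $K$.

The next theorem shows that the exponents in part (i) are sharp in finite dimensions. Put

$$\Gamma=K^{1/a}\ \text{ in case (E)},\qquad\Gamma=\exp\big\{(\sqrt p-\sqrt{p-1})\sigma\sqrt{2K\log K}\big\}\ \text{ in case (P)}.$$

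**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold, $2\le\dim\mathcal H<\infty$, and $L=0$. For either version of AMP, the following hold w.h.p.*

*(i) From every start in a data-dependent neighborhood of $(g,\dots,g)$, the $L_2$ error is halved within $\Gamma^{1+o(1)}$ greedy sweeps, and within $K^2\Gamma^{1+o(1)}$ cyclic sweeps.*

*(ii) The derivative at $f^*$ of one cyclic sweep has spectral radius at least $1-K\Gamma^{-1+o(1)}$.*

In case (P), the powers of $K$ are absorbed in $\Gamma^{o(1)}$, so the bounds also match for the cyclic order. Part (ii) shows that slow convergence is generic for the linearized iteration: it occurs asymptotically for every initial direction outside a proper subspace.

In Example 1 with $L=0$, the equations $\log y_i=\sum_k\log f_k(x_i^{(k)})$ are linear in the logarithms of the factors. By Lemma A.3 they determine $f^*$ w.h.p. In case (P), AMP therefore needs superpolynomial time on a problem that is solvable in polynomial time.

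All proofs are in the supplementary material.

## 6 Relation to existing works

The closest work is [15], whose model and algorithm we use. Theorem 1 lowers the sample size needed for fast progress in our rank-one setting, but does not assert the minimax rate in (1). Local linear convergence of alternating least squares at a fixed order was established in [17]. Known examples of slow iteration include worst-case quadratics for cyclic coordinate descent [14] and randomly initialized power iteration for overcomplete tensors [19]. Theorem 2 differs in that it holds for rank one, from a warm start, and for every update order.

For nonlinear least squares on tensors, [5, 16] give sufficient sample sizes for a restricted isometry property. Even the local bound in [16] involves $\|f^*\|_\infty^2=\|g\|_\infty^{2K}$, whose exponent is strictly larger than $\alpha^*$. The lower bounds for rank-one functions in [7, 11] are information-theoretic and use functions that vanish at all observed points. Our instances are identifiable from the data. Their solution by taking logarithms is known; see [6].

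The domination of a sum of random products by its largest terms is the freezing phenomenon of the random energy model [4, 2]. The number $K\alpha^*$ is a Kullback–Leibler divergence, and its exponential is the sample size required for importance sampling [3]. We borrow these ideas, including the truncation used for Theorem 1. The quadratic estimates in Theorem 3(i) are standard for coordinate descent [10, 1]. The contribution here is the resulting iteration complexity of AMP, with its exponents.

## 7 Conclusion

For the rank-one models considered here, the entropy of the factor determines the exponential sample size at which AMP becomes fast from every warm start. Below that size, changing the update order does not remove the delay. Two questions remain open. One is the exact exponent for the cyclic order in Example 1 under (E), which we locate between $1/a$ and $1/a+2$. The other is whether the nonlinear iteration has a superpolynomial delay from a data-independent start at constant distance.

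---

# Supplementary material

## A Proofs of the threshold and the iteration bounds

We write $|\cdot|$ for the Euclidean norm and set

$$Z=\log g^2,\qquad S(x)=\sum_kZ(x^{(k)}),\qquad w_i=f^*(x_i)^2=e^{S(x_i)},\qquad\|F\|_D^2=\sum_iF(x_i)^2 .$$

The tilted distributions are $\mathrm dP_v=e^{vZ-\Lambda(v)}\mathrm dP_0$. Note that $\|u\|_\infty\le\|u\|_{\mathcal H}$ for $u\in\mathcal H$.

Let $\mathcal F$ be the class of products $\prod_kf_k$ such that $\|f_k\|_{\mathcal H}\le4R$ for all $k$, and $\|f_k-g\|_{L_2}\le(\log K)^{-1/4}$ for all but at most two $k$. Define

$$\mathcal N=\sup_{F\in\mathcal F}\Big|\sum_i\epsilon_i(F-f^*)(x_i)\Big|.$$

Put $j_*=1/\log K$, $J=K/\log^2K$ and $J'=K\log^4K$. Under Assumption 4, for real $j\in[j_*,J']$, define $v_j\in(0,1)$ by

$$\frac{n\,e^{-KI(v_j)}}{1+v_j\sqrt K}=j,$$

and let

$$t_j=K\Lambda'(v_j),\qquad W_j=e^{t_j},\qquad\mathcal I_j=\{i:w_i\ge W_j\}.$$

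For large $K$, the number $v_j$ exists and is unique by monotonicity, and $v_j\to a$ uniformly in $j$. By Lemma A.4, about $j$ samples have weight above $W_j$. We abbreviate $t_*=t_{j_*}$ and $W_*=W_{j_*}$.

### A.1 Convergence analysis

*Proof of Theorem 1.* Choose $\eta>0$ with $n\ge e^{(\alpha^*+2\eta)K}$, and let $\tau=e^{(\alpha^*+\eta)K}$. Split

$$\|F-f^*\|_D^2=\sum_iw_i\big(F(x_i)/f^*(x_i)-1\big)^2$$

according to whether $w_i\le\tau$. We have $\mathrm E[w_i^2;w_i\le\tau]\le\tau$. Hoeffding's inequality gives $\mathrm E[w_i;w_i>\tau]=P_1^{\otimes K}(S>\log\tau)\le e^{-cK}$. Symmetrization and Lemma A.5 therefore yield

$$\mathrm E\Big[\sup_{F\in\mathcal F}\big|n^{-1}\|F-f^*\|_D^2-\|F-f^*\|_{L_2}^2\big|+2\mathcal N/n\Big]\le e^{o(K)}\Big(\sqrt{\tau/n}+e^{-cK}+L/\sqrt n\Big).$$

Hence, w.h.p., the average training loss minus $n^{-1}\sum_i\epsilon_i^2$ is within $e^{-cK}$ of $\|F-f^*\|_{L_2}^2$, uniformly on $\mathcal F$.

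The empirical covariance operator of each mode has mean squared Hilbert–Schmidt error at most $1/n$. So we may also assume that $|\|u\|_n^2-\|u\|_{L_2}^2|\le e^{-cK}$ in every mode whenever $\|u\|_{\mathcal H}\le4R$.

Let $\beta(u)=\langle u,g\rangle_{L_2}/\|u\|_{L_2}^2$. Just before mode $k$ is updated, put

$$c_k=\prod_{l\ne k}\beta(f_l),\qquad\pi_k=\prod_{l\ne k}\|f_l\|_{L_2}.$$

Then $c_k\pi_k=\prod_{l\ne k}\cos\angle(f_l,g)$. If the $k$th factor is replaced by $u$, the population error is

$$\|F-f^*\|_{L_2}^2=\pi_k^2\|u-c_kg\|_{L_2}^2+1-(c_k\pi_k)^2.\tag{S-1}$$

We show by induction that $c_1\in[0.7,1.4]$, that $c_k=1+O(K^{-1/4})$ for $k\ge2$, and that the updated factor is within $Ce^{-cK/2}$ of $c_kg$ in $L_2$.

Warmness gives $\cos\angle(F^0,f^*)\ge\sqrt{15}/4$ and $c_1=(1+o(1))\cos\angle(F^0,f^*)/\|F^0\|_{L_2}$, which proves the first claim. At step $k$, the induction hypothesis gives $c_k\pi_k\in[0.9,1]$, and thus $\pi_k\ge0.6$. The radius is $2R$ or $(2+o(1))R/\pi_k$. In both cases it lies in $[c_kR,4R]$. Consequently $c_kg$ is feasible, and both it and the minimizer give members of $\mathcal F$, with exceptional modes $1$ and $k$.

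Comparing their losses in (S-1) proves the claim about the updated factor. That claim in turn gives

$$c_{k+1}=(1+O(e^{-cK/2}))/\beta(f_{k+1}^0)=1+O(K^{-1/4}).$$

At $k=K$, all other factors have been updated, so (S-1) bounds the final squared error by $CKe^{-cK}$. ∎

*Proof of Theorem 2.* Take the start of Lemma A.1, with $j=J$ for (i) and $j=j_*$ for (ii). It satisfies

$$\|F^0-f^*\|_D^2\le B:=(\delta/K)^2(1+U)\,jW_j\log K,$$

where $U=O(1)$ in case (E) and $U=o(K)$ in case (P). Set

$$\lambda=\frac{\delta^2}{K^2\log K},\qquad m=\lambda^{-s_2}\log^2K=K^{\zeta+o(1)},\qquad N=\Big\lfloor\frac{\delta^2mW_m}{B\log K}\Big\rfloor .$$

In finite dimensions, take instead $m\asymp\log^2K$ as in Lemma A.2, and omit the term containing $\lambda$ below.

Up to rounding, $N/K$ equals $mW_m/((1+U)W_J)$ for $j=J$, and $KmW_m/(W_*\log K)$ for $j=j_*$. By Lemma A.4(a), these are the claimed values of $T$. In particular, $m\le K\le N=e^{o(K)}$.

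By Lemmas A.4(b) and A.5 and the noise condition, w.h.p.

$$\sum_iw_i\le W_*,\qquad\mathcal N\le e^{o(K)}L\sqrt{W_*}\le B/N .$$

The last inequality is trivial if $L=0$. Otherwise it follows from $B/N=e^{o(K)}W_*$ and $W_*=e^{K\Lambda'(a)+o(K)}$.

On these events and those of Lemmas A.1 and A.2, we prove by induction that, for all $t\le N$,

$$\sum_k\|f_k^t-f_k^0\|_{L_2}\le\delta(\log K)^{-1/3},\qquad\max_k\|f_k^t\|_{\mathcal H}\le4R.\tag{S-2}$$

Suppose that (S-2) holds for all $t\le t_0$, where $t_0<N$.

**(1) A feasible comparison function.** We claim that, for each $t\le t_0$, the next update has radius in $[1.5R,4R]$ and admits a feasible $\bar F^t\in\mathcal F$ with

$$\|\bar F^t-F^t\|_D\le\sqrt B/N.\tag{S-3}$$

For plain AMP, take $\bar F^t=F^t$.

For normalized AMP in finite dimensions, equivalence of norms gives $\sum_l\|f_l^t-f_l^0\|_{\mathcal H}=o(1)$. By Lemma A.1, the radius is $2R/(1+\delta+o(1))$ and every factor has norm at most $R+o(1)$. Again take $\bar F^t=F^t$.

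It remains to treat normalized AMP in case (E) with $b\ge4/a$. Let $\eta=K^{s_2}\delta^{1-s_2}$. Then $\delta\le\eta$, and $\eta^2=\delta^2K^{\zeta+o(1)}\le\delta^2K=o(1)$. Assumption 2, Hölder's inequality and Lemma A.1(a) give

$$\sum_l\big(\|f_l^t-f_l^0\|_\infty+\|f_l^t-g\|_\infty\big)\le C\eta .$$

Thus all radii so far equal $(2+o(1))R$, and any two radii for the same mode have ratio $1+O(\eta)$. The factor $f_k^t$ to be updated therefore has norm at most $(1+C\eta)\varrho$, where $\varrho$ is the current radius.

Since $\|g\|_{\mathcal H}\le2\varrho/3$, the function $f_k^t+3C\eta(g-f_k^t)$ is feasible. Use it to define $\bar F^t$. Pointwise, $|\bar F^t-F^t|\le C'\eta^2f^*$. Moreover, $N\le K^{1+1/a+o(1)}$ and $B\ge\delta^2K^{-1-1/a-o(1)}W_*$. Hence

$$N\|\bar F^t-F^t\|_D/\sqrt B\le\delta K^{5/2+3/(2a)+o(1)}\to0,$$

which proves (S-3).

**(2) The sum of squared steps.** Put $E_t=\|F^t-f^*\|_D$. The update (2) is a Euclidean projection of the response vector onto a convex set, and $F^{t+1}\in\mathcal F$. The projection inequality and (S-3) give

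$$E_{t+1}^2+\|F^{t+1}-\bar F^t\|_D^2\le(E_t+\sqrt B/N)^2+4\mathcal N\le(1+1/N)E_t^2+6B/N .$$

As $E_0^2\le B$, it follows that $E_t^2\le20B$ for $t\le t_0+1$. Summing the same inequality and using (S-3) again, we obtain

$$\sum_{t\le t_0}\|F^{t+1}-F^t\|_D^2\le CB.\tag{S-4}$$

**(3) The heavy samples control each factor.** Let $\|u\|_{m,k}^2=m^{-1}\sum_{i\in\mathcal I_m}u(x_i^{(k)})^2$. Since $B/W_m\le\delta^2m/(N\log K)\to0$, we have $F^t(x_i)\ge\sqrt{W_m}/2$ for $i\in\mathcal I_m$. Each factor is bounded by $4R$. At these points, the product of any $K-1$ factors therefore has absolute value at least $\sqrt{W_m}/(8R)$. So an update of mode $k$ satisfies

$$\|f_k^{t+1}-f_k^t\|_{m,k}\le8R\,\|F^{t+1}-F^t\|_D/\sqrt{mW_m}.$$

The triangle and Cauchy–Schwarz inequalities and (S-4) now give

$$\sum_k\|f_k^{t_0+1}-f_k^0\|_{m,k}\le C\sqrt{NB/(mW_m)}\le C\delta/\sqrt{\log K}.$$

Apply Lemma A.2 to each total displacement $f_k^{t_0+1}-f_k^0$, whose RKHS norm is at most $8R$. This yields

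$$\sum_k\|f_k^{t_0+1}-f_k^0\|_{L_2}\le C\delta/\sqrt{\log K}+CK\sqrt\lambda\le C\delta/\sqrt{\log K},$$

which closes the induction for large $K$.

Finally, expanding the product and using independence of the modes gives

$$\|F^t-F^0\|_{L_2}\le\prod_k\big(\|f_k^0\|_{L_2}+\|f_k^t-f_k^0\|_{L_2}\big)-\prod_k\|f_k^0\|_{L_2}=o(\delta).$$

In finite dimensions with $L=0$, neither $N$ nor any event used above depends on $\delta$. This proves (iv). ∎

*Proof of Theorem 3.* Let $1,h_1,\dots,h_q$ be an $L_2(P_1)$-orthonormal basis of $\{u/g:u\in\mathcal H\}$. These functions are bounded. Write $h=(h_1,\dots,h_q)$. The tangent space at $f^*$ to the rank-one functions consists of the functions $f^*r$, where

$$r(x)=\theta_0+\sum_k\langle\theta_k,h(x^{(k)})\rangle,\qquad\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{qK}.$$

Put $\|r\|_w^2=\sum_iw_ir(x_i)^2$, and define the symmetric matrix $A$ by

$$\theta^\top A\theta=\min_{\theta_0}\|r\|_w^2.\tag{S-5}$$

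Write $A=A_0+A_-+A_-^\top$, where $A_0$ is block diagonal and $A_-$ is strictly block lower triangular, with one block per mode. We use the bounds of Lemma A.3 throughout. By Lemma A.4(a), $W_*/W_m=\Gamma^{o(1)}$ for $m\asymp\log^2K$, while $W_*/W_J$ and $W_*/W_{J'}$ are both $\Gamma^{1+o(1)}$.

Near $(g,\dots,g)$ the radius is close to $2R$, by the computation for Lemma A.1(b) with $\delta=0$. The constraint is therefore inactive. Since $A$ is positive definite, each update is smooth there. As the residual at $f^*$ vanishes, the derivative of update $k$ is $r\mapsto r-\Pi_kr$, where $\Pi_k$ is the $w$-orthogonal projection onto the span of $1$ and the coordinates of $h(x^{(k)})$.

Every linearized update removes the constant component. On the $w$-orthogonal complement of the constants, it is exact block minimization of $\theta^\top A\theta$.

On this complement, the decreases from the $K$ possible updates sum to $\theta^\top AA_0^{-1}A\theta$. The best update thus removes at least the fraction

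$$\frac{\lambda_{\min}(A)}{K\|A_0\|}\ge K^{-1}\Gamma^{-1-o(1)}$$

of $\|r\|_w^2$.

A cyclic sweep maps $\theta$ to $G\theta=\theta-z$, where $z=(A_0+A_-)^{-1}A\theta$, and decreases the loss by $z^\top A_0z$. It therefore removes at least the fraction

$$\frac{\lambda_{\min}(A_0)\lambda_{\min}(A)}{\|A\|_{\mathrm F}^2}\ge K^{-2}\Gamma^{-1-o(1)}.$$

In a sufficiently small neighborhood, the nonlinear iterations achieve half of these fractions.

To pass to the $L_2$ error, note that $\|f^*r\|_{L_2}^2=\theta_0^2+|\theta|^2$. The minimizing $\theta_0$ in (S-5) is $O(\sqrt K|\theta|)$, and $W_{J'}\le\sum_iw_i\le W_*$. Hence

$$cK^{-1}W_{J'}\|f^*r\|_{L_2}^2\le\|r\|_w^2\le CKW_*\|f^*r\|_{L_2}^2 .$$

Changing norms multiplies the number of sweeps by $O(\log(K\Gamma))=\Gamma^{o(1)}$. By continuity, all these iterates stay in the required neighborhood if the start is close enough. This proves (i).

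For (ii), we have

$$\mathrm{tr}\,(\mathrm{Id}-G)^{-1}=\mathrm{tr}\big(A^{-1}(A_0+A_-)\big)=\tfrac12\mathrm{tr}\big(\mathrm{Id}+A^{-1}A_0\big)\ge\frac{W_m}{2W_J}.$$

Thus some eigenvalue $\mu$ of $G$ satisfies $|1-\mu|\le2qKW_J/W_m=K\Gamma^{-1+o(1)}$. ∎

### A.2 Key lemmas

The initial point below is close to $f^*$ on the heavy samples. It is too large by a factor $1+\delta$ on the region that carries the $L_2$ norm of $f^*$.

**Lemma A.1.** *Suppose that Assumptions 1–4 hold, and let $j\in\{J,j_*\}$. W.h.p., for every $\delta\in(0,1/5]$, there is a warm start, nonrandom if $j=j_*$, such that:*

*(a) $\|F^0-(1+\delta)f^*\|_{L_2}=o(\delta)$, $\max_k\|f_k^0-g\|_{\mathcal H}=o(1)$, and $\sum_k\|f_k^0-g\|_\infty\le C\delta$;*

*(b) $\prod_{l\ne k}\|f_l^0\|_n=1+\delta+o(1)$, uniformly in $k$;*

*(c) $\|F^0-f^*\|_D^2\le(\delta/K)^2(1+U)jW_j\log K$, where $U\ge0$ is nonrandom, $U=O(1)$ in case (E), and $U=o(K)$ in case (P).*

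*Proof.* Let $\xi(x)=(Z(x^{(k)})-t_j/K)_{k\le K}$, so that $\langle\mathbf 1,\xi(x)\rangle=S(x)-t_j$. We first find $u\in\mathbb R^K$ with $|u|^2\le U$ and

$$\langle\mathbf 1+u,\xi(x_i)\rangle=0\qquad(i\in\mathcal I_j).\tag{S-6}$$

If $j=j_*$, then $\mathcal I_j$ is empty w.h.p., and we take $u=0$ and $U=0$.

If $j=J$, condition on $\mathcal I_J$, which w.h.p. has size at most $CJ$. Let $\Xi$ have rows $\xi(x_i)$, $i\in\mathcal I_J$. If these inputs were drawn from $P_{v_J}^{\otimes K}$, the entries of $\Xi$ would be i.i.d., bounded and centered, with variance bounded below. Fact (F1) below would then give $\Xi\Xi^\top\succeq cK\,\mathrm{Id}$ except with probability $2e^{-cK}$.

By Lemma A.4(c), the true law has density at most $(C\sqrt K)^{CJ}=e^{o(K)}$ relative to that law. So the same matrix bound holds w.h.p. The entries of $\Xi\mathbf 1$ lie in $[0,t_*-t_J]$ w.h.p. The minimum-norm solution of (S-6) therefore satisfies

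$$|u|^2\le U:=C(J/K)(t_*-t_J)^2 .$$

Lemma A.4(a) gives the stated orders of $U$. In particular, $\sum_k|u_k|=o(K)$ and $\max_k|u_k|=o(\sqrt K)$.

Now put $\Delta=\alpha^*-\Lambda'(a)>0$ and

$$\vartheta=\frac{\log(1+\delta)}{\Delta},\qquad\theta_k=\frac{\vartheta(1+u_k)}K,\qquad f_k^0=g^{1+2\theta_k}e^{-\theta_kt_j/K}.$$

Then $F^0=f^*e^{\vartheta\Psi}$, where $\Psi=K^{-1}\langle\mathbf 1+u,\xi\rangle$ is bounded by a constant. Under $P_1^{\otimes K}$, which has density $(f^*)^2$, the function $\Psi$ has mean $\Delta+o(1)$ and variance $O(1/K)$. This proves the first part of (a). The rest of (a), and warmness, follow from Assumption 3, $\max_k|\theta_k|=o(K^{-1/2})$ and $\sum_k|\theta_k|\le C\delta$.

For (b), let $\chi_l=n^{-1}\sum_ig(x_i^{(l)})^2-1$. Taylor expansion and Hoeffding's inequality give, uniformly in $l$,

$$\|f_l^0\|_n^2=1+\chi_l+2\theta_l(\Delta+o(1)).$$

The $\chi_l$ are independent and centered, with variance $O(1/n)$. Since $K/n\to0$, both $\sum_l\chi_l$ and $\sum_l\chi_l^2$ are $o(1)$ w.h.p. Summing logarithms proves (b).

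For (c), let $M=n\mathrm E[e^S\xi\xi^\top;S<t_j]$. Lemma A.4(b) gives $\mathbf 1^\top M\mathbf 1\le CjW_j$ and $\mathrm{tr}\,M\le CKjW_j$. The matrix $M$ is invariant under permutations, so it is scalar on the span of $\mathbf 1$ and on its orthogonal complement. Thus $\|M\|\le CjW_j$.

Condition on $\mathcal I_j$ and on its inputs, which determine $u$. The other inputs are i.i.d. conditioned on $S<t_j$, an event of probability at least $1/2$. By (S-6), the conditional expectation of $\sum_iw_i\Psi(x_i)^2$ is at most $CK^{-2}(1+U)jW_j$. Markov's inequality and $|e^{\vartheta\Psi}-1|\le C\delta|\Psi|$ prove (c). ∎

**Lemma A.2.** *Suppose that Assumptions 1, 2 and 4 hold. Let $0<\lambda\le1$ and $m=\lambda^{-s_2}\log^2K\le K$. W.h.p., for all $k$ and $u\in\mathcal H$,*

$$\|u\|_{L_2}^2\le C\big(\|u\|_{m,k}^2+\lambda\|u\|_{\mathcal H}^2\big).$$

*If $\dim\mathcal H<\infty$, the last term can be omitted for a suitable $m\asymp\log^2K$.*

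*Proof.* Condition on $\mathcal I_m$, whose size is of order $m$ w.h.p. Its inputs are i.i.d., and their $k$th marginal dominates $cP_0$ by Lemma A.4(c). Let $\Sigma$ be the uncentered covariance operator of this marginal, and let $\hat\Sigma$ be its empirical version. Assumption 2 and Young's inequality give

$$u(x)^2\le C\lambda^{-s_2}\langle u,(\Sigma+\lambda)u\rangle_{\mathcal H}.$$

Apply (F2) to the vectors $(\Sigma+\lambda)^{-1/2}\mathrm k(\cdot,x_i^{(k)})$, whose squared norms are at most $C\lambda^{-s_2}$. It gives $\Sigma\preceq2\hat\Sigma+\lambda$ except with probability $CK^2e^{-c\log^2K}$. A union bound over $k$ proves the first claim. In finite dimensions, choose $\lambda$ to be a small constant and absorb the last term. ∎

**Lemma A.3.** *In the setting of Theorem 3, with $m\asymp\log^2K$ as in Lemma A.2, w.h.p.*

$$\|A_0\|\le CW_*,\qquad\|A\|_{\mathrm F}\le CKW_*,\qquad\lambda_{\min}(A_0)\ge W_m,$$

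$$\lambda_{\min}(A)\ge W_{J'},\qquad\mathrm{tr}\,A^{-1}\ge1/W_J .$$

*Proof.* The first two bounds follow from boundedness of $h$, $\sum_iw_i\le W_*$, and $\|A\|_{\mathrm F}\le\mathrm{tr}\,A$. The third follows by applying Lemma A.2 to $g\cdot(\theta_0+\langle\theta_k,h\rangle)$.

For the fourth, let $Y=\sum_k(h(x^{(k)})-\int h\,\mathrm dP_{v_{J'}})$. Let $\nu$ be the law of $x$ conditioned on $S\ge t_{J'}$ and $|Y|\le\sqrt K\log K$. By Hoeffding's inequality and Lemma A.4(c), the second condition removes conditional probability $K^{-\omega(1)}$. We may therefore treat the inputs in $\mathcal I_{J'}$ as i.i.d. from $\nu$. The same lemma shows that $\mathrm{Cov}_\nu(Y)$ and $\mathrm{Cov}_\nu(h(x^{(1)})-h(x^{(2)}))$ are both at least $c\,\mathrm{Id}$.

Write $\theta_k=z+\theta_k'$ with $\sum_k\theta_k'=0$. Then

$$r=\mathrm E_\nu r+\langle z,Y-\mathrm E_\nu Y\rangle+\sum_k\langle\theta_k',h(x^{(k)})\rangle .$$

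Since $\nu$ is exchangeable, these three terms are orthogonal. The last has second moment $\frac12\sum_k\mathrm E_\nu\langle\theta_k',h(x^{(1)})-h(x^{(2)})\rangle^2$. Consequently,

$$\mathrm E_\nu r^2\ge(\mathrm E_\nu r)^2+c|z|^2+c|\theta'|^2\ge c|\theta|^2/K .$$

The same decomposition gives $r(x)^2\le CK(\log K)^2\,\mathrm E_\nu r^2$ for $\nu$-almost every $x$. Applying (F2) in an $L_2(\nu)$-orthonormal basis of the functions $r$, we obtain, w.h.p. and for all $r$,

$$\sum_{i\in\mathcal I_{J'}}r(x_i)^2\ge cJ'|\theta|^2/K\ge|\theta|^2 .$$

Multiplying by $W_{J'}$ proves the fourth bound.

For the fifth, let $V$ be the space of $\theta$ for which $r$, with $\theta_0=0$, vanishes at all inputs in $\mathcal I_J$. W.h.p. $\dim V\ge K/2$. For an orthonormal basis $(e_l)$ of $V$, Lemma A.4(b) gives, w.h.p.,

$$\sum_le_l^\top Ae_l\le CK\sum_{i\notin\mathcal I_J}w_i\le CKJW_J\log K.$$

Therefore $\mathrm{tr}\,A^{-1}\ge(\dim V)^2/\sum_le_l^\top Ae_l\ge1/W_J$. ∎

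### A.3 Technical lemmas

Besides the Berry–Esseen theorem [13], we use the following known facts. The symbols $\varsigma_i,\varsigma_{ik}$ denote independent random signs.

**(F1)** [18, Theorem 5.39]. Suppose that a $K\times N$ matrix, with $N=o(K)$, has i.i.d. centered entries that are uniformly bounded and have variance bounded below. Its smallest singular value is at least $c\sqrt K$ with probability at least $1-2e^{-cK}$.

**(F2)** [12, Lemma 1]. Let $z_1,\dots,z_N$ be i.i.d. vectors with $\|z_i\|^2\le M$ and $\|\mathrm E[z_i\otimes z_i]\|\le1$. Their empirical second moment is within $1/2$ of its expectation in operator norm, except with probability $(2N)^2e^{-cN/M}$. The bound is independent of dimension, so it extends to separable Hilbert spaces.

**(F3)** [9]. If each $\phi_i:\mathbb R^K\to\mathbb R$ is $L_i$-Lipschitz, then
$$\mathrm E\sup_z\sum_i\varsigma_i\phi_i(z_i)\le\sqrt2\,\mathrm E\sup_z\sum_{i,k}\varsigma_{ik}L_iz_{ik},$$
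where both suprema range over the same set of arrays.

The next lemma uses the classical tilting argument of [8].

**Lemma A.4.** *Under Assumptions 1 and 4, the following hold for $j,j'\in[j_*,J']$.*

*(a) In case (E), $t_j-t_{j'}=(1/a+o(1))\log(j'/j)$. In case (P), if $j=K^{\kappa+o(1)}$, then*

$$t_j=K\Lambda'(0)+(\sqrt{p-\kappa}+o(1))\sigma\sqrt{2K\log K}.$$

*(b) We have $n\Pr(S\ge t_j)\asymp j$ and*

$$n\mathrm E\big[e^S(1+(S-t_j)^2);\,S<t_j\big]\le CjW_j.$$

*In particular, $|\mathcal I_j|\asymp j$ w.h.p. if $j\to\infty$, and w.h.p. $\mathcal I_{j_*}=\emptyset$ and $\sum_iw_i\le W_*$.*

*(c) The law of $x$ given $S\ge t_j$ is at most $C\sqrt K\,P_{v_j}^{\otimes K}$. It is at least $c\,P_0\otimes P_0\otimes\nu'$ for some probability measure $\nu'$ on the last $K-2$ modes.*

*Proof.* For $v\in[0,1]$ and $t=K\Lambda'(v)$, put $\pi(t)=e^{-KI(v)}/(1+v\sqrt K)$. Since $\Lambda''$ is bounded above and below on $[0,1]$, differentiation gives

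$$-(\log\pi)'(t)=v+O(K^{-1/2}).\tag{S-7}$$

This proves (a) in case (E). In case (P), use $I(v)\sim\sigma^2v^2/2$ as $v\to0$. The definition of $v_j$ first gives $v_j\sqrt K=O(\sqrt{\log K})$, and then $K\sigma^2v_j^2/2\sim(p-\kappa)\log K$. Expanding $\Lambda'$ at zero completes (a).

Let $X=S-t$, and let $\Pr_v$ and $\mathrm E_v$ refer to $P_v^{\otimes K}$. For $v>0$, a change of measure gives

$$\Pr(S\ge t)=e^{-KI(v)}\mathrm E_v[e^{-vX};X\ge0]=e^{-KI(v)}\int_0^\infty e^{-y}\Pr\nolimits_v(0\le X\le y/v)\,\mathrm dy .$$

By Berry–Esseen, the last probability is $\Phi(y/(v\sqrt{K\Lambda''(v)}))-1/2+O(K^{-1/2})$, uniformly in $v$. It is at most $C(1+y)/(1+v\sqrt K)$. It is at least $c/(1+v\sqrt K)$ once $y$ exceeds a sufficiently large constant. Hence $\Pr(S\ge t)\asymp\pi(t)$.

Berry–Esseen also bounds the $\Pr_v$-probability that $X$ lies in any given unit interval by $C/\sqrt K$. For $v=v_j$, which stays away from $1$, summing over unit intervals gives

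$$\mathrm E[e^S(1+X^2);X<0]=e^{t-KI(v)}\mathrm E_v[(1+X^2)e^{(1-v)X};X<0]\le Ce^t\pi(t).$$

This proves the two estimates in (b). Their consequences follow from binomial concentration and Markov's inequality.

On $\{S\ge t\}$, the density of $P_0^{\otimes K}$ relative to $P_v^{\otimes K}$ is at most $e^{-KI(v)}$. This gives the upper bound in (c). For the lower bound, consider the event

$$\sum_{k\ge3}Z(x^{(k)})\ge t+2\|Z\|_\infty .$$

It implies $S\ge t$ and is independent of the first two modes. By (S-7), its probability is at least $\Pr(S\ge t+4\|Z\|_\infty)\ge c\Pr(S\ge t)$. Take $\nu'$ to be the law of the last $K-2$ modes given this event. ∎

**Lemma A.5.** *Under Assumptions 1 and 2, $|F|\le e^{o(K)}f^*$ uniformly on $\mathcal F$. For fixed inputs, $\gamma\in\mathbb R^n$ and $r\in\{1,2\}$,*

$$\mathrm E\sup_{F\in\mathcal F}\Big|\sum_i\varsigma_i\gamma_i\big(F(x_i)/f^*(x_i)-1\big)^r\Big|\le e^{o(K)}|\gamma| .$$

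*Consequently, $\mathrm E[\mathcal N\mid x_1,\dots,x_n]\le e^{o(K)}L(\sum_iw_i)^{1/2}$.*

*Proof.* Assumption 2 gives $\sum_k\|f_k-g\|_\infty\le\rho_K$ on $\mathcal F$, for some $\rho_K=o(K)$. Consider the convex set

$$\Big\{z\in\mathbb R^K:\sum_k|z_k-g(x^{(k)})|\le\rho_K\Big\}.$$

On this set, the function $\prod_k(z_k/g(x^{(k)}))$ and its partial derivatives are bounded by $Ce^{\rho_K/\inf g}$. This proves the pointwise bound. It also shows that the $i$th summand is $e^{o(K)}|\gamma_i|$-Lipschitz in the factor values.

All summands vanish at $f^*\in\mathcal F$, so removing the absolute value costs at most a factor of two. By (F3) and the reproducing property, the expectation is at most

$$e^{o(K)}\sum_k4R\,\mathrm E\Big\|\sum_i\varsigma_{ik}\gamma_i\,\mathrm k(\cdot,x_i^{(k)})\Big\|_{\mathcal H}\le e^{o(K)}|\gamma|.$$

The final assertion follows by symmetrization, with $r=1$ and $\gamma_i=\epsilon_if^*(x_i)$. ∎
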